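# ON THE FULL ASYMPTOTIC EFFICIENCY OF ONLINE KERNEL SMOOTHING WITH DATA-DEPENDENT WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** An online (ONLINE) density estimator is updated by taking a convex combination of the current estimate and one new kernel. With the best regularly varying weights and bandwidths, its efficiency against the classical (OFFLINE) estimator is a known constant below one. We re-examine this loss for symmetric, nonnegative Lipschitz kernels with exponential tails, at points where a density with three bounded derivatives is positive. We show that: (i) no nonrandom weights and vanishing bandwidths improve on that constant for all large sample sizes, if the leading bias is nonzero; (ii) with weights computed from the current estimated curve, the new observation and one running total, the same recursion agrees with the OFFLINE estimator to first order, so its efficiency is exactly one; (iii) other weights of this kind give the minimax rate for any known integer smoothness $s\ge3$, although the kernel is nonnegative; and (iv) under further smoothness and exponential moment conditions, a corresponding feedback reproduces, in probability, the Nadaraya-Watson (N-W), local linear and N-W varying coefficient estimators.

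*Key words and phrases:* Feedback, kernel density estimation, N-W estimation, online updating, relative efficiency, varying coefficient model.

## 1. Introduction

Data that arrive in a stream are awkward for classical kernel methods. The best bandwidth shrinks as the sample grows, and each change of bandwidth calls for a new pass over the data. The usual remedy in density estimation on $R^p$ is the recursion

$$\tilde f_n=(1-\beta_n)\tilde f_{n-1}+\beta_nK_{h_n}(\cdot-X_n),\qquad K_h(u)=h^{-p}K(u/h),\tag{1.1}$$

which goes back to Wolverton and Wagner (1969). Following Kong and Xia (2019), we call such estimators ONLINE and the classical ones OFFLINE.

Kong and Xia (2019) optimized (1.1) over a class of preassigned weights and bandwidths. They found that $n\beta_n\to1$ is best, and that the relative efficiency is then

$$\mathrm{eff}_p=2^{4/(p+4)}\Big(\frac{p+2}{p+4}\Big)^{(2p+4)/(p+4)}<1.\tag{1.2}$$

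They obtained the same ratio for N-W estimators in nonparametric and varying coefficient regression. For densities, (1.2) also appears in Mokkadem, Pelletier and Slaoui (2009), who worked with regularly varying sequences.

Higher efficiency has been obtained by giving up (1.1). Hall and Patil (1994) built better, nonrecursive estimators out of recursive ones. Yang and Yao (2023) kept statistics for several candidate bandwidths, with an efficiency bound that tends to one as their number grows. One can also bin the data finely and smooth the counts afresh (Hall and Wand (1996)), or use a basis expansion (Quan and Lin (2024)).

This paper shows that (1.1) need not be given up. We first prove that (1.2) is the limit for all nonrandom weights and vanishing bandwidths, however irregular. We then let the weights depend on the data. A perturbation so small that $n\beta_n\to1$ still holds makes the ONLINE and OFFLINE estimators differ by less than their standard error in order. Old kernels are never reshaped, their relative weights never change, and the estimate remains a probability density. The price is that each update reads the current curve, so the method does not apply if the estimate is stored only at a few isolated points.

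Some ingredients have precedents. Jones, Linton and Nielsen (1995) and Hall and Turlach (1999) reduced the bias of OFFLINE estimators by weighting the observations. Newton (2002) updated a density by a rule that depends on its current value, and Dwivedi et al. (2019) steered an empirical measure by online thinning. To our knowledge, weights have not been used before to reproduce both the bias and the random error of the OFFLINE estimator within (1.1).

Section 2 treats density estimation. Sections 3 and 4 treat nonparametric regression and the varying coefficient model. All proofs are in the Supplementary Materials that follow. The results are asymptotic, and we make no claim about finite samples.

## 2. Nonparametric Density Estimation

Let $X_1,X_2,\ldots$ be IID with density $f$ on $R^p$, and let $x$ be the point of interest. The OFFLINE estimator is $\hat f_n(x)=n^{-1}\sum_{j\le n}K_{h_n}(x-X_j)$. We assume the following.

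**(A1)** $K$ is a symmetric Lipschitz density with $\int uu^\top K(u)du=I_p$. For some $C,a>0$, $K(u)+|\nabla K(u)|\le Ce^{-a|u|}$ almost everywhere.

**(A2)** The density $f$ and its partial derivatives up to order $s$ are bounded by $M$, and $f(x)\ge1/M$. Unless otherwise stated, $s=3$.

Condition (A1) covers the Epanechnikov, biweight, triangular, Gaussian and Laplace kernels, suitably scaled. Write $\Delta f$ for the trace of the Hessian. When $\Delta f(x)\neq0$, the smallest asymptotic mean squared error of the OFFLINE estimator is

$$R_n^*=\min_{h>0}\Big[\frac14\{\Delta f(x)\}^2h^4+\frac{f(x)\int K^2}{nh^p}\Big].$$

### 2.1. Optimum of ONLINE estimators with preassigned weights

**Theorem 1.** *Suppose* (A1) *and* (A2) *hold and $\Delta f(x)\ne0$. Let $\beta_1=1$, and let $\beta_n\in(0,1)$, $n\ge2$, and $h_n\to0$ be any nonrandom sequences. Then the estimator* (1.1) *satisfies*

$$\liminf_{n\to\infty}\frac{R_n^*}{E\{\tilde f_n(x)-f(x)\}^2}\le \mathrm{eff}_p .$$

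The scheme of Kong and Xia (2019) attains this bound. Oscillating bandwidths, or weights that periodically discard most of the past, therefore cannot improve on it.

### 2.2. ONLINE density estimation with feedback

From now on $h_n=cn^{-\alpha}$, with $c>0$ and $0<\alpha\le1/(p+4)$. The standard error of $\hat f_n(x)$ has order

$$r_n=n^{-(1-p\alpha)/2}\le n^{-2\alpha}.$$

Let $\kappa$ be the Fourier transform of $K$. By (A1), it is real, even and real analytic, all its derivatives are bounded, and $|\kappa(\omega)|\le C/|\omega|$. In particular, $\kappa\ne0$ almost everywhere.

The construction is motivated as follows. To change the bandwidth of the old kernels from $h_{n-1}$ to $h_n$, one would multiply the Fourier transform of their sum by $\kappa(h_n\omega)/\kappa(h_{n-1}\omega)$. Recursion (1.1) does not allow this. However, giving the new kernel the weight $1+V(X_n)$ adds $K_{h_n}*(fV)$ to the sum on average. We choose $V$ so that this term imitates the desired change.

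Let $\Lambda_n$ be one of the smooth functions given in (2.3) and (2.4) below. Let $D_n$ be the convolution operator with Fourier multiplier $d_n(h_n\omega)$, where

$$d_n(\omega)=-\alpha\,\frac{\omega^\top\nabla\Lambda_n(\omega)}{\kappa(\omega)}.\tag{2.1}$$

In both cases $\nabla\Lambda_n$ vanishes near the zeros of $\kappa$, and we put $d_n=0$ there. Thus $D_n$ is convolution with a real, rapidly decreasing function that does not depend on the data.

For $n\ge3$, let $\underline n$ be the largest number of the form $2^{2^k}$, $k=0,1,\ldots$, that is strictly smaller than $n$. Put

$$\epsilon_n=\frac1{4\log\log(n+16)},\qquad \eta_n=\tfrac12n^{-2\alpha}\underline n^{\alpha},\qquad \eta_n'=\min(\tfrac12,\epsilon_n^{-p-2}\eta_n).$$

Write $[t]_\eta$ for $t$ clipped to $[-\eta,\eta]$.

The curve need not be read exactly. Let $g_{n-1}$ be any measurable copy of $\tilde f_{n-1}$, determined by the past, with $\|g_{n-1}-\tilde f_{n-1}\|_\infty\le r_n/\log n$. One may simply take $g_{n-1}=\tilde f_{n-1}$.

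Set $w_1=w_2=1$ and $W_n=\sum_{j\le n}w_j$. For $n\ge3$, set $w_n=1+V_n(X_n)$, where

$$V_n(y)=\begin{cases}\big[D_ng_{n-1}(y)/g_{n-1}(y)\big]_{\eta_n},& g_{n-1}(y)\ge\epsilon_n,\\[3pt] \big[n-1-W_{n-1}\big]_{\eta_n'},&g_{n-1}(y)<\epsilon_n.\end{cases}\tag{2.2}$$

The *feedback estimator* is (1.1) with $\beta_n=w_n/W_n$. Equivalently,

$$\tilde f_n=F_n/W_n,\qquad F_n=\sum_{j\le n}w_jK_{h_j}(\cdot-X_j).$$

The first line of (2.2) supplies the correction. The second uses observations in regions of low density to keep $W_n$ close to $n$. Since $|w_n-1|\le\eta_n'\le 1/2$ and $\eta_n'\to0$, every sample path has $\beta_n\in(0,1)$ for $n\ge2$, and $n\beta_n\to1$.

### 2.3. Full efficiency

The natural choice is $\Lambda_n=\log\kappa$. But $\kappa$ may change sign, as it does for the Epanechnikov kernel, and a Fourier coefficient driven through zero loses what it has recorded. We therefore move it around zero in the complex plane.

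Fix a smooth $\zeta:R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. With $\omega_1$ the first coordinate of $\omega$, define

$$\Lambda_n(\omega)=\log\epsilon_n+\zeta\Big(\frac{|\kappa(\omega)|}{\epsilon_n}\Big)\log\frac{|\kappa(\omega)|}{\epsilon_n}+\mathrm i\pi\,\zeta\Big(\frac{-\kappa(\omega)}{\epsilon_n}\Big)\tanh\frac{\omega_1}{\epsilon_n}.\tag{2.3}$$

The middle term is zero where $|\kappa|\le\epsilon_n$.

**Theorem 2.** *Suppose* (A1) *and* (A2) *hold. Take $\alpha=1/(p+4)$, any $c>0$, and $\Lambda_n$ as in* (2.3). *Then the feedback estimator and the OFFLINE estimator with the same $K$ and $h_n$ satisfy*

$$E\{\tilde f_n(x)-\hat f_n(x)\}^2=o(n^{-4/(p+4)}),$$

*uniformly over the pairs $(f,x)$ in* (A2). *Consequently,*

$$\frac{E\{\hat f_n(x)-f(x)\}^2}{E\{\tilde f_n(x)-f(x)\}^2}\to1.$$

With the optimal OFFLINE constant $c$, the ratio (1.2) is thus replaced by one in every dimension. The bandwidth no longer has to be made smaller than the OFFLINE bandwidth.

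The theorem says more than that two mean squared errors match. The estimators differ by $o_P(r_n)$, and so they also do under any contiguous sequence of alternatives. The gain is therefore not a superefficiency effect at one density.

### 2.4. Faster rates with the same kernel

The feedback can instead be used to cancel bias. For all $n$, take

$$\Lambda_n(\omega)=-\frac{\zeta\{4\kappa(\omega)\}}{\alpha}\int_0^1\frac{1-\kappa(t\omega)}t\,dt.\tag{2.4}$$

**Theorem 3.** *Suppose* (A1) *holds, and* (A2) *holds with an integer $s\ge3$. Take $\alpha=1/(2s+p)$, any $c>0$, and $\Lambda_n$ as in* (2.4). *Then, uniformly over the pairs $(f,x)$ in* (A2),

$$E\{\tilde f_n(x)-f(x)\}^2=O(n^{-2s/(2s+p)}).$$

This is the minimax rate (Stone (1980)). Take $s=3$, the smoothness assumed by Kong and Xia (2019), and suppose $\Delta f(x)\ne0$. The efficiency of (1.1) relative to $R_n^*$ then grows at least as fast as $n^{2p/\{(p+4)(p+6)\}}$.

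## 3. Nonparametric Regression

In this section and the next, $\alpha$, $\Lambda_n$ and $F_n$ are as in Theorem 2. Regression estimators are built from kernel sums of a scalar variable $Z$ observed together with $X$. For IID pairs $(X_j,Z_j)$ we use the following condition.

**(A3)** The function $\varphi(y)=f(y)E(Z|X=y)$ has bounded derivatives up to order three. For some $a>0$, $f(y)E(e^{a|Z|}|X=y)$ is bounded and integrable.

Define $G_0^Z=0$ and

$$G_n^Z=G_{n-1}^Z+\{Z_n+U_n(X_n)\}K_{h_n}(\cdot-X_n),\qquad U_n=\big[D_nG^Z_{n-1}/F_{n-1}\big]_{\eta_n}.$$

Here $U_n=0$ for $n\le2$ and wherever $F_{n-1}=0$.

**Lemma 1.** *Under* (A1)–(A3),

$$n^{-1}G_n^Z(x)=n^{-1}\sum_{j\le n}Z_jK_{h_n}(x-X_j)+o_P(r_n),\qquad n^{-1}F_n(x)=\hat f_n(x)+o_P(r_n).$$

*Also, $n^{-1}G_n^Z-\varphi$ and $n^{-1}F_n-f$ are $o_P(h_n)$, uniformly on a fixed neighborhood of $x$.*

### 3.1. Local constant estimator

Let $m(y)=E(Y|X=y)$, and let $\hat m_{nw}$ be the OFFLINE N-W estimator with bandwidth $h_n$. Its ONLINE version is $\tilde m_{nw}=G_n^Y/F_n$.

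**Corollary 1.** *If* (A1)–(A3) *hold with $Z=Y$, then $\tilde m_{nw}(x)-\hat m_{nw}(x)=o_P(r_n)$.*

The two estimators thus have the same asymptotic bias and variance.

### 3.2. Local linear estimator

Let $\hat m_l$ be the OFFLINE local linear estimator with bandwidth $h_n$. With $u_1,\ldots,u_p$ the coordinate vectors, put

$$\tilde m_l(x)=\tilde m_{nw}(x)-\sum_{k=1}^p\{\tilde m_{nw}(x+h_nu_k)-\tilde m_{nw}(x)\}\frac{F_n(x+h_nu_k)-F_n(x)}{F_n(x)}.$$

**Corollary 2.** *Under the conditions of Corollary 1, $\tilde m_l(x)-\hat m_l(x)=o_P(r_n)$.*

The leading bias of the ONLINE local linear estimator of Kong and Xia (2019) depends on the design. That of Yang and Yao (2023) does not. Corollary 2 gives a design-free leading bias together with full efficiency.

## 4. The Varying Coefficient Regression Model

Let $Y=T^\top\theta(X)+\varepsilon$, with $T\in R^q$ and $E(\varepsilon|X,T)=0$. The OFFLINE N-W estimator is

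$$\hat\theta(x)=\Big\{\sum_{j\le n}K_{h_n}(x-X_j)T_jT_j^\top\Big\}^{-1}\sum_{j\le n}K_{h_n}(x-X_j)T_jY_j.$$

Applying the recursion of Section 3 entry by entry gives $\tilde\theta(x)=\{G_n^{TT^\top}(x)\}^{-1}G_n^{TY}(x)$.

**Corollary 3.** *Suppose* (A1) *and* (A2) *hold, each entry of $TT^\top$ and $TY$ satisfies* (A3), *and $E(TT^\top|X=x)$ is positive definite. Then $\tilde\theta(x)-\hat\theta(x)=o_P(r_n)$.*

## Supplementary Materials

### S1. Proof of Theorem 1

Put $\alpha=1/(p+4)$, so that $p\alpha+2\alpha+2\alpha=1$. Let $W_n=\prod_{j=2}^n(1-\beta_j)^{-1}$ and $w_n=\beta_nW_n$. Then $W_n=\sum_{j\le n}w_j$ and $\tilde f_n=W_n^{-1}\sum_{j\le n}w_jK_{h_j}(\cdot-X_j)$.

With $a=|\Delta f(x)|/2$ and $v=f(x)\int K^2$, define

$$A_n=a\sum_{j\le n}w_jh_j^2,\qquad B_n=v\sum_{j\le n}w_j^2h_j^{-p}.$$

The bandwidth cancels in the identity

$$a^{p\alpha}v^{2\alpha}w_n=(A_n-A_{n-1})^{p\alpha}(B_n-B_{n-1})^{2\alpha}.\tag{S.1}$$

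The term $K_{h_j}(x-X_j)$ has bias $\frac12\Delta f(x)h_j^2\{1+o(1)\}$ and variance $vh_j^{-p}\{1+o(1)\}$. Write $R_n$ for the mean squared error of $\tilde f_n(x)$.

Suppose first that $A_n^2+B_n$ is bounded. Hölder's inequality, applied to tail sums of (S.1), gives $W_n=o(n^{2\alpha})$. The variance part of $W_n^2R_n$ is eventually bounded away from zero, so $R_n^*/R_n\to0$.

Otherwise $A_n^2+B_n\to\infty$, and $W_n^2R_n\sim A_n^2+B_n$. Let $C_p$ be the best constant in the inequality $y+z\ge C_py^{p\alpha}z^{4\alpha}$, $y,z>0$. Then $R_n^*=C_pa^{2p\alpha}(v/n)^{4\alpha}$. If $0<\tau<\liminf R_n^*/R_n$, then for large $n$,

$$C_pA_n^{2p\alpha}B_n^{4\alpha}\le A_n^2+B_n\le\tau^{-1}W_n^2R_n^*.\tag{S.2}$$

Combining this with (S.1) gives

$$\tau^{1/2}\beta_n\le\Big(1-\frac{A_{n-1}}{A_n}\Big)^{p\alpha}\Big(1-\frac{B_{n-1}}{B_n}\Big)^{2\alpha}\Big(\frac1n\Big)^{2\alpha}.\tag{S.3}$$

Put $y_n=\log W_n-2\alpha\log n$. By (S.2), $y_n\to\infty$, $\log A_n\le y_n+O(1)$ and $\log B_n\le2y_n+O(1)$. By (S.3), $\beta_n\to0$, so $\sum_{j\le n}\beta_j\sim\log W_n$.

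Sum (S.3), using Hölder's inequality and $1-t\le\log(1/t)$, to obtain

$$\tau^{1/2}(y_n+2\alpha\log n)\le\{1+o(1)\}2^{2\alpha}y_n^{1-2\alpha}(\log n)^{2\alpha}.$$

The weighted arithmetic-geometric mean inequality gives

$$y_n^{1-2\alpha}(\log n)^{2\alpha}\le(1-2\alpha)^{1-2\alpha}(y_n+2\alpha\log n).$$

Hence $\tau\le2^{4\alpha}(1-2\alpha)^{2-4\alpha}=\mathrm{eff}_p$. ∎

### S2. Bounds for the filters

Sections S2 and S3 cover Theorems 2 and 3 together. Let $n$ be large, and let $N=2^{2^k}$ satisfy $N^4\le n<N^8$.

The letter $\lambda$ denotes a quantity $C(\log\log n)^C$. The constant $C$ may change between occurrences, but depends only on $K,\zeta,c,p,s$ and $M$. In particular, $\lambda=o\{(\log N)^{1/2}\}$.

Let $K_j$ denote convolution with $K_{h_j}$, and let $L_j$ have Fourier multiplier $\exp\Lambda_j(h_j\omega)$. Define

$$Q_j=(j-1)(I-L_jL_{j-1}^{-1})+K_jD_j,\qquad b_j=K_jf+K_jD_jf-f.$$

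**Lemma 2.** *Let $N\le j\le n$.*

(a) *Each of $K_j,D_j,L_j,L_j^{-1}$ and $(\log N)Q_j$ has the form $g\mapsto\int g(\cdot-h_ju)\mu(du)$. Here $\mu$ is a real measure with $\int(1+|u|)^q|\mu|(du)\le\lambda$ for each fixed $q$, with constants that may depend on $q$.*

(b) *Put $\sigma=h_N^{1/2}$. If $P$ is a product of at most three of these operators and $\|g\|_\infty\le n^2$, then*

$$|Pg(y)|\le\lambda\sup_{|z-y|\le\sigma}|g(z)|+n^{-2}.$$

(c) *We have $\|D_jf\|_\infty\le\lambda h_j^2$ and $\|b_j\|_\infty\le\lambda r_j$. Under* (2.3), *$b_j=(\frac12-\alpha)h_j^2\Delta f+O(\lambda h_j^3)$ uniformly on $R^p$.*

*Under* (2.4), *$\lambda$ can be replaced by a constant throughout this lemma.*

*Proof.* (a) For $K_j$ this is (A1). Each other multiplier, as a function of $h_j\omega$, is a real constant plus a smooth Hermitian function supported in a ball of radius $C/\epsilon_j$. By integration by parts in the Fourier inversion formula, it suffices to bound the multiplier and its derivatives of each fixed order by $\lambda$.

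For $D_j$ and $L_j^{\pm1}$, formulas (2.1), (2.3) and (2.4) give bounds that are polynomial in $1/\epsilon_j$.

For $Q_j$, note that $h_{j-1}/h_j=1+\alpha/j+O(j^{-2})$ and $|\epsilon_j-\epsilon_{j-1}|\le C/(j\log j)$. Taylor expansion in $\omega$ and $\epsilon$ gives

$$\Lambda_j(\omega)-\Lambda_{j-1}(\omega h_{j-1}/h_j)=j^{-1}\kappa(\omega)d_j(\omega)+O\{\lambda/(j\log j)\},$$

with the same bound for the derivatives of the remainder. On exponentiating, the leading term cancels in $Q_j$. This leaves $O(\lambda/\log j)$.

(b) By (a), the measure defining $P$ has total variation at most $\lambda$. Its variation outside the ball of radius $\sigma$ is at most $\lambda h_N^{q/2}$, which is below $n^{-4}$ for a large fixed $q$.

(c) We have $d_j(\omega)=O(|\omega|^2)$ at zero, so the kernel of $D_j$ has zero mass and zero first moments. Taylor's theorem and (a) give the first bound.

The multiplier of $K_j+K_jD_j$ is $\kappa+\kappa d_j$, evaluated at $h_j\omega$. Under (2.3), $\Lambda_j=\log\kappa$ near zero, so

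$$\kappa+\kappa d_j=1-(\tfrac12-\alpha)|\omega|^2+O(|\omega|^4).$$

A third-order Taylor expansion of $f$ gives the formula for $b_j$, and here $h_j^2=c^2r_j$.

Under (2.4), $\kappa+\kappa d_j=1$ near zero, so all moments of positive order vanish. Hence $\|b_j\|_\infty\le Ch_j^s\le Cr_j$. Since (2.4) does not involve $\epsilon_j$, the last assertion also follows. ∎

### S3. Linearization of the feedback estimator

Put $\xi_j=K_{h_j}(\cdot-X_j)-K_jf$.

**Lemma 3.** *Under the conditions of Theorem 2 or Theorem 3, uniformly over* (A2),

$$E\Big|\tilde f_n(x)-f(x)-\frac1n\sum_{N<j\le n}L_nL_j^{-1}(\xi_j+b_j)(x)\Big|^2=o(r_n^2).$$

*Proof.* Set $V_1=V_2=0$, and define

$$e_j=F_j/j-f,\qquad \xi_j'=V_j(X_j)K_{h_j}(\cdot-X_j)-K_j(fV_j),\qquad \rho_j=fV_j-D_j(f+e_{j-1}).$$

The function $V_j$ is determined by the past, so the $\xi_j'$ are martingale differences. The recursion for $F_j$ reads

$$je_j=(j-1)e_{j-1}+\xi_j+\xi_j'+(K_jf-f)+K_j(fV_j).\tag{S.4}$$

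Substitute $fV_j=D_jf+D_je_{j-1}+\rho_j$, use the definition of $Q_j$, and iterate. For $N\le i\le n$ this gives

$$ie_i=NL_iL_N^{-1}e_N+\sum_{N<j\le i}L_iL_j^{-1}\big(\xi_j+\xi_j'+b_j+K_j\rho_j+Q_je_{j-1}\big).\tag{S.5}$$

The functions $e_j$ and $\rho_j$, and the partial sums of $L_j^{-1}\xi_j$ and $L_j^{-1}\xi_j'$, are bounded by $n^2$ on $R^p$. Hence Lemma 2(b) applies to them. Its additive error $n^{-2}$ is absorbed in every bound below.

The sequence $j^{2\alpha}\eta_j$ is nondecreasing. This and the definition of $\eta_j$ give

$$\eta_j\le j^{-\alpha},\quad \sum_{3\le j\le i}\eta_j\le Ci\eta_i,\quad \eta_N=\tfrac12N^{-3\alpha/2},\quad \eta_j\ge\tfrac12j^{-2\alpha}N^\alpha\ \ (j>N).\tag{S.6}$$

Write $\mathcal B(R)$ for the closed ball with center $x$ and radius $R$. Choose $\delta\in(0,1)$, depending only on $M$ and $p$, such that $f\ge1/(2M)$ on $\mathcal B(3\delta)$.

*Step 1. A rough bound.* With probability at least $1-n^{-4}$, the following hold on $\mathcal B(\log N)$ for all $N\le i\le n$:

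$$\Big|\sum_{j\le i}(\xi_j+\xi_j')\Big|+\Big|\sum_{N<j\le i}L_j^{-1}\xi_j\Big|\le\lambda ir_i\sqrt{\log N},\qquad\Big|\sum_{N<j\le i}L_j^{-1}\xi_j'\Big|\le\frac{ir_i}{\log N}.\tag{S.7}$$

To see this, we use the inequality of Freedman (1975). A sum $S$ of martingale differences bounded by $b$, with total conditional variance at most $v$, satisfies

$$P(|S|\ge t)\le2\exp[-t^2/\{2(v+bt)\}].$$

At a fixed point, Lemma 2(a) allows $b=\lambda ir_i^2$ and $v=\lambda(ir_i)^2$. In the last sum of (S.7), each increment carries a further factor of at most $\lambda N^{-\alpha}$. All three sums are Lipschitz in the spatial variable, with constant at most $n^3$. A union bound over $i$ and over a net of mesh $n^{-4}$ proves (S.7).

We work on this event from now on. Summing (S.4), and using $\|V_j\|_\infty\le\lambda\eta_j$, $\|K_jf-f\|_\infty\le Ch_j^2$ and (S.6), we obtain

$$|e_i|\le\lambda\eta_i\quad\text{on }\mathcal B(\log N),\qquad N\le i\le n.\tag{S.8}$$

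Since $|W_i/i-1|\le\lambda\eta_i$, it follows that

$$|g_{j-1}-f|\le\lambda N^{-\alpha}\quad\text{on }\mathcal B(\log N),\qquad N<j\le n.\tag{S.9}$$

*Step 2. The total weight.* Since $f$ integrates to one, it is at most $\epsilon_n/4$ somewhere in $\mathcal B(C\epsilon_n^{-1/p})$. By continuity it equals $\epsilon_n/4$ somewhere in that ball. As $f$ is Lipschitz, there is a nonrandom ball $\mathcal A\subset\mathcal B(\log N)$ on which $f\le\epsilon_n/2$, with $P(X_1\in\mathcal A)\ge\epsilon_n^{p+1}/C$.

By (S.9), the second line of (2.2) applies on $\mathcal A$ for $N<j\le n$. That line never increases $|W_j-j|$. Therefore

$$|W_j-j|\le\big(|W_{j-1}-(j-1)|+H_j\big)_+,\qquad H_j=\eta_j-\eta_j'1\{X_j\in\mathcal A\}.$$

The $H_j$ are independent and bounded by one. Their means are nonpositive for large $n$, because $\epsilon_N/\epsilon_n\to1$. Iterating and applying Hoeffding's inequality, we get, outside a further event of probability at most $n^{-4}$,

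$$|W_n-n|\le N+\max_{N\le k\le n}\sum_{k<j\le n}H_j\le2\sqrt n\log n=o(nr_n).\tag{S.10}$$

*Step 3. No clipping occurs near $x$.* Let $N<j\le n$. By (S.9), the first line of (2.2) applies on $\mathcal B(3\delta)$. Put $\bar g_{j-1}=W_{j-1}g_{j-1}/(j-1)$. Then

$$\|\bar g_{j-1}-f-e_{j-1}\|_\infty\le Cr_j/\log N.$$

On $\mathcal B(3\delta)$ we have $\bar g_{j-1}\ge1/(4M)$ and $V_j=[D_j\bar g_{j-1}/\bar g_{j-1}]_{\eta_j}$.

By (S.8) and Lemma 2,

$$|\rho_j|\le\lambda\eta_j\quad\text{on }\mathcal B(3\delta).\tag{S.11}$$

At a point $y\in\mathcal B(3\delta)$ where $V_j$ is not clipped,

$$\rho_j=(f-\bar g_{j-1})V_j+D_j(\bar g_{j-1}-f-e_{j-1}).$$

This gives the better bound

$$|\rho_j(y)|\le\eta_j|e_{j-1}(y)|+\lambda r_j/\log N.\tag{S.12}$$

Put $t_k=N(1+1/\log N)^k$ and $R_k=3\delta-2k\sigma$. Only $O(\log^2N)$ values of $k$ are needed for $t_k$ to reach $n$, and $R_k\ge2\delta$ for all of them. We show by induction that $V_j$ is not clipped on $\mathcal B(R_k)$ for $N<j\le\min(t_k,n)$. For $k=0$ there is nothing to prove.

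Assume the claim for $k$, and let $N<i+1\le\min(t_{k+1},n)$. Divide (S.5) by $i$, and bound its terms on $\mathcal B(R_k-\sigma)$ with Lemma 2(b).

- By (S.6) and (S.8), the initial term is at most $\lambda N\eta_N/i\le\lambda N^{-\alpha/2}\eta_{i+1}$. This is the purpose of the jump of the clipping level after time $N$.
- By (S.7) and Lemma 2(c), the terms $\xi_j$, $\xi_j'$ and $b_j$ contribute at most $\lambda r_i\sqrt{\log N}\le\eta_{i+1}/\log N$.
- By (S.8), the terms $Q_je_{j-1}$ contribute at most $\lambda\eta_{i+1}/\log N$.
- By (S.8) and (S.12), the terms $\rho_j$ with $j\le t_k$ contribute at most $\lambda\eta_{i+1}/\log N$.
- There are at most $1+i/\log N$ remaining terms $\rho_j$. By (S.11), they too contribute at most $\lambda\eta_{i+1}/\log N$.

Thus $|e_i|\le\lambda\eta_{i+1}/\log N$ on $\mathcal B(R_k-\sigma)$. Lemma 2 now gives, on $\mathcal B(R_{k+1})$,

$$|D_{i+1}\bar g_i|\le\lambda\eta_{i+1}/\log N<\eta_{i+1}/(4M).$$

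So $V_{i+1}$ is not clipped there. The induction hypothesis contains no constant, so $\lambda$ does not grow with $k$. Hence (S.12) holds on $\mathcal B(2\delta)$ for all $N<j\le n$.

*Step 4. The remainder.* Put

$$\gamma_i=(N/i)^{2/3}+r_i\sqrt{\log N},\qquad \Gamma(R)=\max_{N\le i\le n}\ \sup_{\mathcal B(R)}|e_i|/\gamma_i.$$

Then $\sum_{N\le j\le i}\gamma_j\le Ci\gamma_i$. Also $\gamma_n\le2r_n\sqrt{\log N}$, because $n\ge N^4$.

For $\delta\le R\le2\delta$, (S.12) and Lemma 2(b) give, on $\mathcal B(R-\sigma)$,

$$\Big|\frac1i\sum_{N<j\le i}L_iL_j^{-1}(K_j\rho_j+Q_je_{j-1})\Big|\le\frac{\lambda\{1+\Gamma(R)\}\gamma_i}{\log N}.\tag{S.13}$$

The other terms of (S.5), divided by $i$, are at most $\lambda\gamma_i$. Hence $\Gamma(R-\sigma)\le\lambda+\Gamma(R)/2$. Start from $\Gamma(2\delta)\le n$ and iterate $\lceil\log_2n\rceil$ times. The radius decreases by $o(1)$ in total, so

$$\Gamma(\delta)\le\lambda.\tag{S.14}$$

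Now evaluate (S.5) at $x$ with $i=n$, and divide by $n$. The remainder (S.13) is at most $\lambda r_n/\sqrt{\log N}$. The initial term is at most $\lambda N/n$, and the $\xi_j'$ contribute at most $\lambda r_n/\log N$. All three are $o(r_n)$. By (S.10), so is $\tilde f_n(x)-F_n(x)/n$.

The excluded events have probability at most $2n^{-4}$. The expression inside the absolute value in the lemma is always $O(n)$, so these events add only $O(n^{-2})=o(r_n^2)$ to its mean square. ∎

### S4. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* By Lemma 3, it suffices to compare the linear expression there with $\hat f_n(x)-f(x)$.

We begin with the means. The operator $L_nL_j^{-1}$ is convolution with a measure of mass one and first absolute moment at most $\lambda h_j$. The function $\Delta f$ is Lipschitz. Lemma 2(c) therefore gives

$$\frac1n\sum_{N<j\le n}L_nL_j^{-1}b_j(x)=\frac{1-2\alpha}{2n}\Delta f(x)\sum_{N<j\le n}h_j^2+O(\lambda h_n^3)=\frac12h_n^2\Delta f(x)+o(r_n).$$

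This agrees with the bias of $\hat f_n(x)$ up to $o(r_n)$.

The difference of the centered parts is a sum of independent variables. Its variance is at most

$$\frac M{n^2}\Big\{N\|K_{h_n}\|_2^2+\sum_{N<j\le n}\|L_nL_j^{-1}K_{h_j}-K_{h_n}\|_2^2\Big\}\le Cr_n^2\Big(\frac Nn+\frac1n\sum_{N<j\le n}J_{n,j}\Big).$$

Here we used Plancherel's identity and, with $t=h_j/h_n\ge1$,

$$J_{n,j}=\int\big|e^{\Lambda_n(\omega)-\Lambda_j(t\omega)}\kappa(t\omega)-\kappa(\omega)\big|^2d\omega.$$

By (2.3),

$$\max(\epsilon_j,|\kappa|/2)\le|e^{\Lambda_j}|\le\max(\epsilon_j,|\kappa|).$$

Since $\epsilon_n\le\epsilon_j$, this implies

$$\big|e^{\Lambda_n(\omega)-\Lambda_j(t\omega)}\kappa(t\omega)\big|\le2|\kappa(\omega)|+|\kappa(t\omega)|.\tag{S.15}$$

In particular, the $J_{n,j}$ are uniformly bounded.

Fix $u\in(0,1)$ and take $j=\lceil un\rceil$, so that $t\to u^{-\alpha}$. We have $e^{\Lambda_n}\to\kappa$ locally uniformly on $\{\kappa\ne0,\ \omega_1\ne0\}$, an open set whose complement is null. The integrand of $J_{n,j}$ therefore tends to zero almost everywhere. The right side of (S.15) converges in $L^2$, so the generalized dominated convergence theorem gives $J_{n,j}\to0$.

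Bounded convergence in $u$ now gives $n^{-1}\sum_jJ_{n,j}\to0$. These quantities do not depend on $(f,x)$, so the first assertion holds uniformly. The second follows from the triangle inequality in $L^2$, since the variance of $\hat f_n(x)$ has exact order $r_n^2$. ∎

*Proof of Theorem 3.* Here the bounds in Lemma 2 are constants. The mean of the sum in Lemma 3 is therefore $O(n^{-1}\sum_{j\le n}r_j)=O(r_n)$. Its variance is at most

$$Mn^{-2}\sum_{N<j\le n}\|L_nL_j^{-1}K_{h_j}\|_2^2\le Cn^{-2}\sum_{j\le n}h_j^{-p}=O(r_n^2).$$

Finally, $r_n^2=n^{-2s/(2s+p)}$. ∎

### S5. Proofs for Sections 3 and 4

*Proof of Lemma 1.* The assertions about $F_n$ follow from Theorem 2, (S.10) and (S.14). For $G_n^Z$, let the constants depend also on (A3), and define

$$e_j^*=G_j^Z/j-\varphi,\qquad \xi_j^*=Z_jK_{h_j}(\cdot-X_j)-K_j\varphi,$$

$$b_j^*=K_j\varphi+K_jD_j\varphi-\varphi,\qquad \rho_j^*=fU_j-D_j(\varphi+e_{j-1}^*).$$

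Replace $V_j$ by $U_j$, also in $\xi_j'$, and $K_jf-f$ by $K_j\varphi-\varphi$. Identities (S.4) and (S.5) then hold for the starred quantities. Lemma 2(c) holds for $\varphi$, since it used only smoothness.

For a bounded, square integrable function $k$ and an integer $q\ge2$, (A3) gives

$$E|Zk(y-X)|^q\le Cq!\,a^{-q}\|k\|_\infty^{q-2}\|k\|_2^2.$$

Bernstein's inequality under this moment condition gives the tail bounds of Step 1 for the independent sums involving $\xi_j^*$. Moreover, $\max_{j\le n}|Z_j|\le\log^2n$ with probability tending to one, which preserves the global bounds and the Lipschitz constants. Thus (S.7), (S.8) and (S.11) hold for the starred quantities, with probability tending to one.

At a point of $\mathcal B(\delta)$ where $U_j$ is not clipped, $\rho_j^*=-e_{j-1}U_j$. Here $e_{j-1}$ is the error of the density recursion. By (S.8) and (S.14),

$$|\rho_j^*|\le\lambda\eta_j\min(\eta_j,\gamma_j)\le\min(\eta_j,\gamma_j)/\log N.$$

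This supplies both bounds for which (S.12) was used in Steps 3 and 4. The denominator $F_{j-1}/(j-1)$ is at least $1/(4M)$ on $\mathcal B(\delta)$. Those two steps therefore apply, with $\delta/3$ in place of $\delta$.

They give $|e_n^*|\le\lambda\gamma_n=o(h_n)$ on $\mathcal B(\delta/3)$, with probability tending to one, and

$$e_n^*(x)=\frac1n\sum_{N<j\le n}L_nL_j^{-1}(\xi_j^*+b_j^*)(x)+o_P(r_n).$$

The comparison in Section S4 completes the proof, with $\Delta\varphi$ in the mean and $\sup_yf(y)E(Z^2|X=y)$ in place of $M$ in the variance. ∎

*Proof of Corollaries 1 and 3.* In each case, the ONLINE and OFFLINE estimators are the same function of their respective kernel averages. That function is continuously differentiable near the common limit of the averages. By Lemma 1, the two sets of averages differ by $o_P(r_n)$. ∎

*Proof of Corollary 2.* By the uniform bounds in Lemma 1, the sum in the definition of $\tilde m_l(x)$ equals

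$$h_n^2\nabla m(x)^\top\nabla f(x)/f(x)+o_P(h_n^2).\tag{S.16}$$

Let $\hat b$ be the slope of the OFFLINE local linear fit. With regressors $1$ and $(X_j-x)/h_n$, the normalized design matrix tends in probability to $f(x)I_{p+1}$. The corresponding kernel averages of $Y_j-m(x)-\nabla m(x)^\top(X_j-x)$ are $O_P(h_n^2+r_n)$. Hence $\hat b=\nabla m(x)+O_P(h_n)$.

The first normal equation gives $\hat m_{nw}(x)-\hat m_l(x)=\hat b^\top S_n/\hat f_n(x)$, where

$$S_n=n^{-1}\sum_{j\le n}(X_j-x)K_{h_n}(x-X_j)=h_n^2\nabla f(x)+O_P(h_n^3+h_nr_n).$$

So $\hat m_{nw}(x)-\hat m_l(x)$ also has the expansion (S.16). Since $h_n^2=c^2r_n$, Corollary 1 finishes the proof. ∎
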